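\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}[1]{\|#1\|_{\mathrm{osc}}}
\newcommand{\Qs}{Q_\varepsilon^{\mathrm{semi}}}
\newtheorem{thm}{Theorem}[section]
\numberwithin{algorithm}{section}
\numberwithin{equation}{section}

\title[Global Acceleration of EOT via Low Frequency Modes]{Global Acceleration of Entropic Optimal Transport via Low Frequency Modes Computed at Twice the Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chhaibi, Gratton and Vaiter accelerate the Sinkhorn algorithm by Newton steps along $\ell$ slow modes, computed at a larger regularization $\eps'>\eps$. Their rate $\rho_{\ell+1}^2$ is local and assumes the exact modes at $\eps$. We remove both restrictions. With the Newton step confined to a box, the $(\ell+1)$-st spectral gap controls every iteration, from any initialization. Without the box this is false. The modes at $\eps'$ keep the accelerated rate when $\eps'\le2\eps$, up to a factor depending only on the marginals. The loss vanishes as $\eps\to0$ for fixed ratios $\eps'/\eps<2$, and can be exponential in $1/\eps$ for ratios above $2$. We also prove that the spectral projectors converge as $\eps\to0$ on finite spaces, a question left open by these authors.
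\end{abstract}

\maketitle

% --------------------------------------------------
\section{Introduction}

Optimal transport (OT) compares two probability measures through the cheapest coupling between them. Since \citet{cuturi}, it is usually computed by adding an entropic penalty of strength $\eps$ (EOT) and running the Sinkhorn--Knopp (SK) iteration; see \citet{peyre}.

Let $1=\rho_0>\rho_1\ge\rho_2\ge\cdots$ be the singular values of the normalized optimal coupling. The asymptotic rate of SK is $\rho_1^2$ \citep{knight}, which can be exponentially close to $1$ at low temperature $\eps$. The algorithm SK--NR($\ell$) of \citet{cgv} follows each SK iteration by a Newton--Raphson (NR) step in a space $V$ of dimension $\ell$. Their main result, Theorem~4.2, states that the potentials $f_k$ converge, and that
\begin{equation}\label{eq:old}
\|f_{k+1}-f^*\|\le\rho_{\ell+1}^2\|f_k-f^*\|+C\|f_k-f^*\|^2
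\end{equation}
when $V$ is spanned by the $\ell$ slowest modes at temperature $\eps$.

Two things separate \eqref{eq:old} from an iteration count. The constant $C$ is implicit, so the time needed to reach the fast regime is unknown. Moreover, the algorithm takes its modes from a higher temperature $\eps'$, whereas the theorem needs those of the problem being solved. This paper settles both points.

\paragraph{Related work.}
The closest work is \citet{cgv}. Its appendix sketches a local bound for inexact $V$ in terms of the distance between two projectors, and leaves the control of that distance open.

For plain SK, global linear convergence goes back to \citet{franklin}, and \citet{cdv} obtain rates polynomial in $\eps$ under geometric assumptions. The best global spectral bound we know is due to \citet{he}. For doubly stochastic scaling, marginal error $\omega$ is reached in $O\big((D_0+\log(n/\omega))/(1-\rho_1^2)\big)$ iterations, where $D_0$ is the size of the logarithmic scaling factors. With momentum, \citet{chenxu} obtain a local rate $1-\Theta\big(\sqrt{1-\rho_1^2}\big)$. Both bounds depend on the first gap, while ours depend on the $(\ell+1)$-st. Newton's method in a box, on the whole space, is due to \citet{cohen} and \citet{allenzhu}, and we borrow the box from them.

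Several tools are classical. The constant $\theta$ below and its role in the linearized iteration come from two-grid theory \citep{falgout}. Stable splittings come from subspace correction methods \citep{taixu}. The comparison of Hessians along segments is the generalized self-concordance of \citet{bach}, applied to SK by \citet{cdv}. The limit of the potentials as $\eps\to0$ was studied by \citet{cominetti}, and their regularity in $\eps$, in the semi-discrete case, by \citet{delalande}. Graph formulas for the exponents of small eigenvalues of Markov chains go back to \citet{wentzell}.

\paragraph{Contributions.}
Write $\mu_k=1-\rho_k^2$, and let $A_\eps$ be the normalized Hessian, whose eigenvalues are the $\mu_k$.
\begin{enumerate}
\item \textbf{Spectral behavior.} For $1\le s\le2$, the operators $A_\eps$ and $(A_{s\eps})^s$ are comparable as quadratic forms, uniformly in the cost and in $\eps$ (Theorem~\ref{thm:structure}). As $\eps\to0$, the spectral projectors converge and $\mu_k\sim c_ke^{-\lambda_k/\eps}$, where the $\lambda_k$ are read off a minimum spanning tree (Theorem~\ref{thm:stability}).

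\item \textbf{Global acceleration.} For every subspace $V$ we prove a global contraction, identify the exact local rate, and bound the time needed to reach it (Theorem~\ref{thm:convergence}). In the setting of \eqref{eq:old}, every iteration multiplies the optimality gap by at most
\[
1-\frac{1-\rho_{\ell+1}^2}{96\,\big(1+2\osc{\Cc}/\eps\big)\big(3+\frac12\log(1/\min_i\alpha_i)\big)},
\]
where $\Cc$ is the cost and $\alpha$ the first marginal.

\item \textbf{Guarantees for the warm start.} Modes computed at $\eps'\le2\eps$ give the same bound, up to a factor depending only on the marginals. No separation between $\rho_\ell$ and $\rho_{\ell+1}$ is assumed. For $\eps'>2\eps$ we find the worst-case exponential loss (Theorem~\ref{thm:warm}).

\item \textbf{Sharpness.} Explicit examples show that the box, the threshold $2$, an exponential dependence of the warm-start factor on the number of points, and the factor $1/\eps$ above are all necessary (Section~\ref{sec:examples}).
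\end{enumerate}

\paragraph{Notations.}
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the relevant $L^2$ space or operator norm, and $\osc h=\max h-\min h$. We write $(f\oplus g)_{ij}=f_i+g_j$ and $(f\ominus g)_{ij}=f_i-g_j$. The order on quadratic forms is $\preceq$, and $\Pi_V$ is the orthogonal projector on $V$.

% --------------------------------------------------
\section{Preliminaries on Entropic Optimal Transport}

\paragraph{Dual and semi-dual formulations.}
The spaces $\Xc$ and $\Yc$ have $n\ge2$ and $m$ points. They carry probability vectors $\alpha,\beta$ with positive entries, and the cost $\Cc\in\R^{n\times m}$ is arbitrary. For $f\in\R^n$ and $g\in\R^m$, set
\[
f^{\Cc,\eps}_j=-\eps\log\sum_i\alpha_ie^{(f_i-\Cc_{ij})/\eps},\qquad
g^{\Cc,\eps}_i=-\eps\log\sum_j\beta_je^{(g_j-\Cc_{ij})/\eps}.
\]
EOT amounts to maximizing the concave function
\[
\Qs(f)=\sum_i\alpha_if_i+\sum_j\beta_jf^{\Cc,\eps}_j .
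\]
Its maximizer $f^*=f^*_\eps$ is unique up to a constant. With $g^*_\eps=(f^*_\eps)^{\Cc,\eps}$, the optimal coupling of $\alpha$ and $\beta$ is
\[
\pi_\eps=p_\eps\cdot\alpha\otimes\beta,\qquad p_\eps=\exp\big((f^*_\eps\oplus g^*_\eps-\Cc)/\eps\big).
\]
We identify functions on $\Xc$ modulo constants with the space $L^2_0$ of centered functions in $L^2(\alpha)$. Put $a=\min_i\alpha_i$. For $h\in L^2_0$,
\begin{equation}\label{eq:norms}
\max(2\|h\|,\|h\|_\infty)\le\osc h\le\sqrt{2/a}\,\|h\|.
\end{equation}

\paragraph{The Sinkhorn--Knopp algorithm.}
One SK iteration is the map $f\mapsto\tilde f=(f^{\Cc,\eps})^{\Cc,\eps}$. It fixes $f^*$ and is nonexpansive for $\osc\cdot$. Define
\[
D=\frac1\eps\max_{i,i',j,j'}\big(\Cc_{ij}+\Cc_{i'j'}-\Cc_{ij'}-\Cc_{i'j}\big)\le\frac{2\osc\Cc}\eps .
\]
For any $g$, the difference $g^{\Cc,\eps}_i-g^{\Cc,\eps}_{i'}$ lies between the minimum and the maximum over $j$ of $\Cc_{ij}-\Cc_{i'j}$. Hence, whatever $f$ is,
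\begin{equation}\label{eq:apriori}
\osc{\tilde f-f^*}\le\eps D .
\end{equation}

\paragraph{The Hessian.}
Let $(Rg)_i=\sum_j(p_\eps)_{ij}\beta_jg_j$, with adjoint $(R^Th)_j=\sum_i(p_\eps)_{ij}\alpha_ih_i$. Both are Markov operators. On $L^2_0$ we set
\[
A_\eps=\Id-RR^T=-\eps\nabla^2\Qs(f^*).
\]
Then
\begin{equation}\label{eq:dirichlet}
\langle h,A_\eps h\rangle=\min_{g\in\R^m}\sum_{i,j}(\pi_\eps)_{ij}(h_i-g_j)^2,
\end{equation}
and the minimum is attained at $g=R^Th$. The eigenvalues $\mu_k=\mu_k(\eps)=1-\rho_k^2$ satisfy
\[
e^{-D}\le\mu_1\le\dots\le\mu_{n-1}\le1 .
\]
For the first inequality, average $p_{ij}p_{i'j'}\ge e^{-D}p_{ij'}p_{i'j}$ over $(i',j')$ to get $p_\eps\ge e^{-D}$, and use \eqref{eq:dirichlet}.

For $0\le\ell\le n-2$, let $V_\ell(\eps)$ be the span of the first $\ell$ vectors of an orthonormal eigenbasis, and $\Pi_\ell(\eps)$ the projector on it. In case of ties, any choice is allowed.

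% --------------------------------------------------
\section{Spectral insight into a change of temperature}

Let $\eta$ be the smallest nonzero value of $|\alpha(I)-\beta(J)|$ over $I\subset\Xc$ and $J\subset\Yc$, and put
\[
\Gamma=(n+m+1)\log(2/\eta^2).
\]
This constant involves neither the cost nor the temperature. For uniform marginals, $\eta\ge1/(nm)$.

\paragraph{Key insight.}
Dividing the temperature by $s$ raises each entry of the Gibbs kernel to the power $s$. For $s\le2$, it also raises the Hessian to the power $s$ as an operator, up to constants.

\begin{thm}[Power law for the Hessian]\label{thm:structure}
For every cost, every $\eps>0$ and every $s\in[1,2]$,
\[
e^{-(s-1)\Gamma}\,(A_{s\eps})^s\preceq A_\eps\preceq e^{(s-1)\Gamma}\,(A_{s\eps})^s .
\]
Moreover, the map $\eps\mapsto f^*_\eps\oplus g^*_\eps$ is $\Gamma$-Lipschitz on $(0,\infty)$ for the supremum norm.
\end{thm}
\begin{proof}
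See Appendix~\ref{app:structure}.
\end{proof}

The number $2$ has an electrical explanation. View $\pi_{2\eps}$ as a network of conductances. Squaring the conductances in \eqref{eq:dirichlet} turns the energy into a sum of squared currents. No current exceeds the total injected current, and the injected currents are given by $A_{2\eps}h$.

For a given pair $\eps<\eps'=s\eps$, the proof allows $\Gamma$ to be replaced in the operator inequalities by
\begin{equation}\label{eq:actual}
\frac{\|f^*_\eps\oplus g^*_\eps-f^*_{\eps'}\oplus g^*_{\eps'}\|_\infty}{\eps'-\eps}+\log\sum_{i,j}\frac1{\alpha_i\beta_j}.
\end{equation}
With uniform marginals, the constants are thus polynomial in $nm$ whenever the potentials move by $O(\eps\log nm)$.

\paragraph{Spectral stability.}
By Theorem~\ref{thm:structure}, the reduced cost $\Delta=\Cc-\lim_{\eps\to0}f^*_\eps\oplus g^*_\eps$ exists. Take a minimum spanning tree of the complete bipartite graph on $\Xc\sqcup\Yc$ with weights $\Delta_{ij}$. Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be its $n-1$ largest edge weights.

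\begin{thm}[Stability of the modes]\label{thm:stability}
Fix $\alpha$, $\beta$ and $\Cc$.
\begin{enumerate}
\item For all $k$ and all $\eps>0$, we have $e^{-\Gamma}\le\mu_k(\eps)e^{\lambda_k/\eps}\le e^\Gamma$. The middle term converges as $\eps\to0$.
\item For $1\le\ell\le n-2$, either $\mu_\ell=\mu_{\ell+1}$ for all small $\eps$, or $\mu_\ell<\mu_{\ell+1}$ for all small $\eps$ and $\Pi_\ell(\eps)$ converges as $\eps\to0$.
\item If $\lambda_\ell>\lambda_{\ell+1}$, the graph with edges $\{\Delta\le\lambda_{\ell+1}\}$ has $\ell+1$ components. The space $U\subset L^2_0$ of functions constant on each component satisfies
\[
\|\Pi_\ell(\eps)-\Pi_U\|=O\big(e^{-(\lambda_\ell-\lambda_{\ell+1})/\eps}\big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

This proves, for fixed finite spaces, the stability of eigenvectors and the form of the eigenvalues predicted by \citet{cgv}. They also expected the $\rho_k$ to accumulate at $1$. By (1), $\rho_k\to1$ exactly when $k$ is smaller than the number of components of the graph $\{\Delta=0\}$.

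% --------------------------------------------------
\section{Algorithm}

The original SK--NR($\ell$) computes the full Newton step in $V$ and discards it unless it increases $\Qs$. Algorithm~\ref{alg} maximizes the same quadratic model over a box. The two steps coincide whenever the full step has oscillation at most $\eps$.

\begin{algorithm}
\caption{SK--NR($\ell$) with a box}\label{alg}
\begin{algorithmic}[1]
\Require $\Cc,\alpha,\beta,\eps$, a subspace $V\subset L^2_0$ of dimension $\ell\le n-2$, any $f_0\in\R^n$.
\For{$k=0,1,2,\dots$}
\State $\tilde f_k\gets(f_k^{\Cc,\eps})^{\Cc,\eps}$
\State $v_k\gets\arg\max\big\{d\Qs(\tilde f_k)\,v+\tfrac12d^2\Qs(\tilde f_k)(v,v)\ :\ v\in V,\ \osc v\le\eps\big\}$
\State $f_{k+1}\gets\tilde f_k+v_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Per iteration complexity.}
Forming the model and solving the Newton system costs $O((\ell+1)nm+\ell^2(n+m))$, as for the original algorithm. If the solution leaves the box, one solves a convex quadratic program with $\ell+1$ unknowns and the $2n$ constraints $t\le v_i\le t+\eps$. This needs no further pass over the cost matrix.

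\paragraph{Convergence.}
Two numbers measure the quality of $V$. The first is the deflated gap
\begin{equation}\label{eq:theta}
\theta=\theta_\eps(V)=\min_{h\in L^2_0\setminus V}\frac{\langle h,A_\eps h\rangle}{\|h-\Pi_Vh\|^2}.
\end{equation}
By the Courant--Fischer formula, $\mu_1\le\theta\le\mu_{\ell+1}$, and $\theta=\mu_{\ell+1}$ for $V=V_\ell(\eps)$.

The second is the least $\kappa=\kappa_\eps(V)$ such that every $h\in L^2_0$ splits as
\begin{equation}\label{eq:kappa}
h=v+w,\qquad v\in V,\qquad\|w\|^2\le\kappa\langle h,A_\eps h\rangle,\qquad\osc w\le\kappa\osc h .
\end{equation}
Clearly $\kappa\ge1/\theta\ge1$. Taking $v=\Pi_Vh$ and using \eqref{eq:norms} gives $\kappa\le\max(1/\theta,a^{-1/2})$.

\begin{thm}[Global rate]\label{thm:convergence}
Run Algorithm~\ref{alg} with any $V$ and any $f_0$. Let $E_k=\Qs(f^*)-\Qs(f_k)$.
\begin{enumerate}
\item We have $E_1\le\eps D$ and, for every $k\ge0$,
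\[
E_{k+1}\le\Big(1-\frac1{96\,\kappa\,(1+D)}\Big)E_k .
\]
\item The Jacobian of one iteration at $f^*$ has spectral radius exactly $1-\theta$ on $L^2_0$. For every $q\in(0,1)$ with $q\ge1-\theta$,
\begin{equation}\label{eq:twophase}
\osc{f_k-f^*}\le\eps\,q^{\,k-k_0}\qquad\text{for all }k\ge k_0,
\end{equation}
where, for an absolute constant $c$,
\[
k_0\le c\,\kappa\,(1+D)\log\frac{2+D}{a\,\mu_1\,q(1-q)} .
\]
\item The original SK--NR($\ell$) algorithm also satisfies \eqref{eq:twophase}, for some finite $k_0$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:convergence}. The idea for (1) is to split the error after the SK step as in \eqref{eq:kappa}. If the marginal error is large, the SK step has just made progress. If it is small, the slope along $w$ is small, so $v$ carries at least half of the total slope and the NR step makes progress.
\end{proof}

It remains to bound $\theta$ and $\kappa$ for the spaces used in practice. The case $s=1$ below is the setting of \eqref{eq:old}.

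\begin{thm}[Spectral warm start]\label{thm:warm}
Let $V=V_\ell(s\eps)$ with $s\ge1$, and let $b=3+\frac12\log(1/a)$.
\begin{enumerate}
\item If $s\le2$, then for every cost and every $\eps>0$,
\[
\theta_\eps(V)\ge e^{-2(s-1)\Gamma}\mu_{\ell+1}(\eps),\qquad
\kappa_\eps(V)\le\frac{b^s\,e^{2(s-1)\Gamma}}{\mu_{\ell+1}(\eps)} .
\]
\item If $s<2$ and $\alpha,\beta,\Cc,s$ are fixed, then $\theta_\eps(V)/\mu_{\ell+1}(\eps)\to1$ as $\eps\to0$.
\item If $s>2$, then
\[
\theta_\eps(V)\ge e^{-3\Gamma}\Big(\frac2s\Big)^{2\Gamma}
\exp\Big(-\frac{\lambda_{\ell+1}+(1-2/s)(\lambda_1-\lambda_{\ell+1})}\eps\Big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:warm}.
\end{proof}

In (1), $\Gamma$ may again be replaced by \eqref{eq:actual}. Section~\ref{sec:examples} shows that (2) fails at $s=2$ and that the exponent in (3) is attained.

\paragraph{Global complexity.}
Fix $\alpha,\beta,\Cc$, and let $\eps\le1$, $1\le s\le2$ and $V=V_\ell(s\eps)$. Apply Theorem~\ref{thm:convergence}(2) with $q=1-\theta/2$, together with Theorems~\ref{thm:warm}(1) and~\ref{thm:stability}(1) and the bound $\theta\ge\mu_1\ge e^{-D}$. For $\omega\in(0,1)$, we obtain $\osc{f_k-f^*}\le\eps\omega$ after
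\begin{equation}\label{eq:count}
N(\omega)=O\Big(e^{\lambda_{\ell+1}/\eps}\big(\eps^{-2}+\log(1/\omega)\big)\Big)
\end{equation}
iterations, from any initialization. Up to the additive term $\eps^{-2}$, this is the count proposed heuristically by \citet{cgv}. By Theorem~\ref{thm:stability}(1), the corresponding exponential factors are $e^{\lambda_1/\eps}$ in \citet{he} and $e^{\lambda_1/(2\eps)}$ in the local rate of \citet{chenxu}.

\paragraph{Remarks on design choices.}
Halving $\eps$ at each stage, and refreshing the modes each time, is the fastest geometric schedule that always preserves the exponent $\lambda_{\ell+1}$.

The modes need not be exact. Since $\theta_\eps(V)^{-1/2}=\|(\Id-\Pi_V)A_\eps^{-1/2}\|$, an error of $\sqrt{\mu_1/\theta}$ on $\Pi_V$ divides $\theta$ by at most $4$.

\paragraph{Limitations.}
We count iterations in exact arithmetic and leave out the cost of computing $V$. For $\ell=0$ and uniform marginals with $n=m$, the bound of \citet{he} has a shorter transient than ours. Full-space Newton methods \citep{cohen} need no spectral gap, but solve problems in $n$ unknowns at each step, and we do not improve their worst-case complexity. Finally, our limits $\eps\to0$ are taken with $n$ and $m$ fixed.

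% --------------------------------------------------
\section{Examples}\label{sec:examples}

We test the results on four problems that can be solved by hand. Throughout, $\zeta=e^{-1/\eps}$ and $\eps\to0$. The product of two problems has product marginals and the sum of the two costs. Its optimal coupling and its operator $RR^T$ are the tensor products of those of the factors.

\paragraph{The box is necessary.}
Let $\Xc=\Yc=\mathbb Z/10\mathbb Z$ and $\alpha=\beta=(9,\dots,9,1)/82$. Set $\Cc_{ii}=0$, $\Cc_{i,i+1}=1$, and $\Cc_{ij}=2$ otherwise. Expanding the logarithms gives
\[
-\Qs(\eps u)/\eps=\mathrm{const}+\zeta\Psi(u)+O(\zeta^2),\qquad\Psi(u)=\sum_i\alpha_ie^{u_i-u_{i+1}},
\]
in $C^2$ on bounded sets. The Hessian of $\Psi$ is positive definite modulo constants.

In the variables $x_i=u_i-u_{i+1}$, the Newton step for $\Psi$ at $0$ minimizes $\sum_i\alpha_i(x_i+x_i^2/2)$ subject to $\sum_ix_i=0$. It equals $x=(-4/9,\dots,-4/9,4)$. It changes $82\Psi$ from $82$ to $81e^{-4/9}+e^4>99$, so it is rejected. By continuity, there is $r>0$ such that, for all small $\eps$, the Newton step for $\Qs$ is nonzero and rejected at every $\eps u$ with $\osc u\le2r$. In particular $\osc{f^*}>2r\eps$.

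In this region an SK iteration moves $u$ by $O(\zeta)$. Started at $f_0=0$ with $V=L^2_0$, the original algorithm therefore keeps $\osc{f_k-f^*}\ge r\eps$ for $\Omega(e^{1/\eps})$ iterations.

Now split one point of $\Xc$ into two identical halves. This adds the eigenvalue $\mu_{10}=1$ and leaves the iterates unchanged, and the former space $L^2_0$ becomes $V_9(\eps)$. So the original algorithm needs exponentially many iterations, although it has the exact modes and $\rho_{\ell+1}=0$. By \eqref{eq:count}, Algorithm~\ref{alg} needs $O(\eps^{-2}+\log(1/\omega))$.

\paragraph{The ratio $2$ is critical.}
Let $\Xc=\Yc=\{0,1,3\}\subset\R$, with uniform marginals, squared distance cost and $\ell=1$. By symmetry $R_{ij}=u_iu_j\zeta^{\Cc_{ij}}$ with $u_i>0$, and the unit row sums force $u_i\to1$. Thus $A_\eps=\Id-R^2$ is the Laplacian of a triangle with weights
\[
w_{12}\sim2\zeta,\qquad w_{23}\sim2\zeta^4,\qquad w_{13}\sim\zeta^5 .
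\]
In the orthonormal basis proportional to $(1,1,-2)$ and $(1,-1,0)$, we have entrywise
\[
A_\eps\sim\begin{pmatrix}3\zeta^4&-\sqrt3\,\zeta^4\\-\sqrt3\,\zeta^4&4\zeta\end{pmatrix}.
\]
Hence $\mu_1\sim3\zeta^4$ and $\mu_2\sim4\zeta$, so $\lambda_1=4$ and $\lambda_2=1$. The slow mode makes an angle $\phi(\eps)\sim\frac{\sqrt3}4\zeta^3$ with the first basis vector.

Fix $s>1$, let $V=V_1(s\eps)$, and put $\delta=\phi(s\eps)-\phi(\eps)\sim\frac{\sqrt3}4\zeta^{3/s}$. Formula \eqref{eq:thetadual} gives
\[
\frac{\mu_2}\theta=\cos^2\delta+\frac{\mu_2}{\mu_1}\sin^2\delta\sim1+\frac14\,\zeta^{6/s-3}.
\]
So $\theta/\mu_2$ tends to $1$ for $s<2$ and to $4/5$ for $s=2$. For $s>2$ we get $\theta\sim16\,\zeta^{4-6/s}$, which is the exponent of Theorem~\ref{thm:warm}(3). If the modes are frozen at one small temperature, then $\theta\asymp\mu_1$ and the exponential gain over SK disappears.

\paragraph{The warm-start factor can be exponential in $n$.}
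Let $\Xc=\Yc=\{0,\dots,N\}$ with $N\ge2$, and $c=1/(3N-1)$. Let $\pi^0_{ii}=c$ for all $i$, let $\pi^0_{i+1,i}=2c$ for $1\le i<N$, and let $\pi^0$ vanish elsewhere. Take the marginals of $\pi^0$. The cost is $0$ on the support of $\pi^0$, is $1$ at $(0,N)$ and $(1,0)$, and is $2$ elsewhere. The support is a forest, so $\pi^0$ is the only optimal coupling and $\pi_\eps\to\pi^0$.

Write $(\pi_\eps)_{ij}=u_iv_j\zeta^{\Cc_{ij}}$ with $u_1=1$. Then $u_i\to2^{i-1}$ and $v_i\to c\,2^{1-i}$ for $i\ge1$, and $u_0v_0\to c$. Row $0$ and column $0$ have the same off-diagonal mass $w$, so
\[
w\sim u_0v_N\zeta\sim v_0\zeta,\qquad\text{whence}\qquad w\sim c\,2^{(1-N)/2}\zeta .
\]
All the $u_i,v_j$ have positive limits, so $\Delta=\Cc$ and $\lambda_1=1$. By Theorem~\ref{thm:stability}, the first eigenvalue of this problem satisfies $\nu(\eps)\sim c_1\zeta$ with $c_1>0$. Testing \eqref{eq:dirichlet} with the indicators of $0$ gives $\nu\le2w/(c(1-c))$, so $c_1\le2^{(5-N)/2}$.

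Fix $s\in(1,2]$. Take the product with the uniform two-point problem of cost $t\,\mathbf 1_{i\ne j}$, whose eigenvalue is $\nu'(\eps)=\cosh^{-2}(t/2\eps)$. Choose $t$ so that $\nu'(s\eps)=2\nu(s\eps)$. Then $V_1(s\eps)$ consists of functions of the first coordinate. Testing \eqref{eq:theta} with the two-point mode gives
\[
\theta\le\nu'(\eps)\sim4(c_1/2)^s\zeta,\qquad\text{while}\qquad\mu_2(\eps)\ge\nu(\eps).
\]
With $n=m=2(N+1)$, we conclude that
\[
\theta/\mu_2\le(2+o(1))\,2^{-(s-1)(n-12)/4}.
\]
Here $\eta\ge c/2$, so $\Gamma=O(n\log n)$. On this family, the exponent in Theorem~\ref{thm:warm}(1) is sharp up to a factor $O(\log n)$.

\paragraph{The factor $1+D$ is necessary.}
Let $0<\tau\le1/2$ and
\[
\alpha=\big(\tfrac12,\tfrac12\big),\qquad\beta=\big(\tfrac{1-\tau}2,\tfrac{1-\tau}2,\tau\big),\qquad
\Cc=\begin{pmatrix}0&1&0\\1&0&0\end{pmatrix}.
\]
By symmetry $f^*=0$. At $f=\eps(t,-t)$ the optimality gap is $\eps F(t)$, where
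\[
F(t)=\tau\log\cosh t+\frac{1-\tau}2\log\frac{1+2\zeta\cosh2t+\zeta^2}{(1+\zeta)^2}.
\]
The eigenvalue is $F''(0)\to\tau$, and SK maps $t$ to $t-\operatorname{artanh}F'(t)$. From $t=1/(4\eps)$, one iteration removes a fraction $(4+o(1))\,\eps\operatorname{artanh}\tau$ of the gap.

Take the product with the uniform problem on $\ell+1$ points with cost $\mathbf 1_{i\neq j}$. For small $\eps$, the space $V_\ell(\eps)$ consists of the centered functions of the second coordinate. The gradient is orthogonal to it, so the NR step is zero. Since $\mu_{\ell+1}\to\tau$ and $D\le4/\eps$, the fraction removed is $O(\mu_{\ell+1}/D)$. For exact modes, the one-step factor of Theorem~\ref{thm:convergence}(1) is therefore optimal up to $O(b)$.

% --------------------------------------------------
\section{Conclusion}

With a box around its Newton step, SK--NR($\ell$) converges globally at a rate set by the $(\ell+1)$-st spectral gap. Modes computed at up to twice the temperature preserve this rate, because halving the temperature squares the Hessian up to constants.

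Two questions remain. The first is whether the transient term $\eps^{-2}$ in \eqref{eq:count} can be lowered to $\eps^{-1}$. The second is which geometric assumptions make the warm-start factor independent of the number of points.

% --------------------------------------------------
\appendix
\section{Supplementary Material}

\subsection{Preliminary formulas}

\paragraph{For the semi-dual.}
Write $\pi=\pi_\eps$, $A=A_\eps$ and $f=f^*+\eps h$. The rescaled optimality gap is the convex function
\[
F(h)=\frac{\Qs(f^*)-\Qs(f)}\eps=\sum_j\beta_j\log\sum_i\frac{\pi_{ij}}{\beta_j}e^{h_i}-\sum_i\alpha_ih_i .
\]
It satisfies $0\le F(h)\le\osc h$. Let
\[
\pi^h_{ij}=\beta_j\frac{\pi_{ij}e^{h_i}}{\sum_{i'}\pi_{i'j}e^{h_{i'}}},
\]
and let $\alpha^h$ be the first marginal of $\pi^h$. In $L^2_0$, the gradient and the Hessian $H_h$ of $F$ are given by
\begin{equation}\label{eq:derivatives}
\nabla F(h)=\frac{\alpha^h}\alpha-1,\qquad
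\langle u,H_hu\rangle=\sum_j\beta_j\mathrm{Var}_{\pi^h(\cdot|j)}(u)\le\sum_i\alpha_i^hu_i^2 .
\end{equation}
In particular $H_0=A$. The SK iteration reads $h\mapsto h-\log(\alpha^h/\alpha)$.

The ratio $\pi^{h+z}/\pi^h$ lies between $e^{-\osc z}$ and $e^{\osc z}$. Since a variance is a minimum of second moments,
\begin{equation}\label{eq:sc}
e^{-\osc z}H_h\preceq H_{h+z}\preceq e^{\osc z}H_h .
\end{equation}
Let $r=\osc h$. We have
\[
\langle\nabla F(h),h\rangle=\int_0^1\langle h,H_{th}h\rangle\,dt,\qquad
F(h)=\int_0^1(1-t)\langle h,H_{th}h\rangle\,dt .
\]
Insert \eqref{eq:sc}, and use $\int_0^1e^{-rt}dt\ge\frac1{1+r}$ and $\int_0^1(1-t)e^{-rt}dt\ge\frac1{2+r}$. This gives
\begin{align}
\max\big(\langle h,Ah\rangle,\langle h,H_hh\rangle\big)&\le(1+r)\,\langle\nabla F(h),h\rangle,\label{eq:slope}\\
\langle h,Ah\rangle&\le(2+r)\,F(h).\label{eq:growth}
\end{align}

\paragraph{For the deflated gap.}
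By \eqref{eq:theta}, $1/\theta=\|(\Id-\Pi_V)A^{-1/2}\|^2$. Passing to the adjoint,
\begin{equation}\label{eq:thetadual}
1/\theta=\max\big\{\langle z,A^{-1}z\rangle\ :\ z\in L^2_0,\ z\perp V,\ \|z\|=1\big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
The case $s=1$ is trivial. Let $t=s-1\in(0,1]$ and $\eps'=s\eps$. In this proof $p,\pi,R,A$ refer to the temperature $\eps'$. All the $\alpha_i$ and $\beta_j$ are at least $\eta$, so $n,m\le1/\eta$.

\paragraph{Step 1: Motion of the potentials.}
We have
\[
p_\eps=p^s\,e^{\varphi\ominus\psi},\qquad\varphi=(f^*_\eps-f^*_{\eps'})/\eps,\qquad\psi=(g^*_{\eps'}-g^*_\eps)/\eps .
\]
In the spirit of classical bounds on scaling factors \citep{kk}, sort the $n+m$ numbers $\varphi_i,\psi_j$. We claim that consecutive ones differ by at most $t\log(2/\eta^2)$.

Suppose there is a larger gap, and let $I\subset\Xc$ and $J\subset\Yc$ be the points above it. Put
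\[
x=\pi(I\times J^c),\qquad y=\pi(I^c\times J),\qquad d=\alpha(I)-\beta(J).
\]
Then $x+y>0$, because the complete bipartite graph is connected. Since $\pi$ and $\pi_\eps$ are both couplings,
\[
d=x-y=\pi_\eps(I\times J^c)-\pi_\eps(I^c\times J).
\]
By Jensen's inequality, the integral of $p^s$ over $I\times J^c$ against $\alpha\otimes\beta$ is at least $x^s$. On $I^c\times J$ we have $p\le y/\eta^2$, so the integral there is at most $y^s\eta^{-2t}$. The factor $e^{\varphi\ominus\psi}$ exceeds $(2/\eta^2)^t$ on the first set and is below $(\eta^2/2)^t$ on the second. Therefore
\begin{equation}\label{eq:cut}
d>(2/\eta^2)^tx^s-2^{-t}y^s .
\end{equation}
If $d>0$, then $x\ge d\ge\eta$, and the right side of \eqref{eq:cut} is at least $x-y=d$. If $d\le0$, then $y=x+|d|$, and convexity gives $2^{-t}y^s\le x^s+|d|^s\le x^s-d$. The right side is again at least $d$. Both cases are contradictory, which proves the claim.

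Adding up the gaps gives
\[
\|\varphi\ominus\psi\|_\infty\le tL,\qquad L=(n+m-1)\log(2/\eta^2).
\]
As $\eps t=\eps'-\eps$, this is the Lipschitz bound for $\eps'\le2\eps$, and it extends to all pairs by subdivision.

Let $W$ be the multiplication by $p$ on $L^2(\alpha\otimes\beta)$. By \eqref{eq:dirichlet},
\begin{equation}\label{eq:entrywise}
e^{-tL}\mathcal E(h)\le\langle h,A_\eps h\rangle\le e^{tL}\mathcal E(h),\qquad
\mathcal E(h):=\min_g\|W^{s/2}(h\ominus g)\|^2 .
\end{equation}

\paragraph{Step 2: Currents.}
Define $B:L^2_0\to L^2(\alpha\otimes\beta)$ by $Bh=h\ominus R^Th$. Put
\[
\Theta(u)=\|W^uBA^{-u}\|^2,\qquad Z=\sum_{i,j}\frac1{\alpha_i\beta_j}\in[2,\eta^{-4}].
\]
By \eqref{eq:dirichlet}, $\Theta(1/2)=1$. Also $\|Bh\|^2=\|h\|^2+\|R^Th\|^2$, so $\Theta(0)\le2\le Z$.

To bound $\Theta(1)$, let $g=R^Th$ and $\xi_{ij}=\pi_{ij}(h_i-g_j)$. These currents satisfy
\begin{equation}\label{eq:kirchhoff}
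\sum_j\xi_{ij}=\alpha_i(Ah)_i,\qquad\sum_i\xi_{ij}=0 .
\end{equation}
We use the standard level-set argument for electrical flows. Suppose $\xi_{i_0j_0}\ne0$, and pick a level strictly between $h_{i_0}$ and $g_{j_0}$. Let $I$ and $J$ be the sets where $h$ and $g$ exceed this level. Then $\xi>0$ on $I\times J^c$ and $\xi<0$ on $I^c\times J$, and $(i_0,j_0)$ lies in one of these sets. Hence
\[
|\xi_{i_0j_0}|\le\sum_{I\times J^c}\xi_{ij}-\sum_{I^c\times J}\xi_{ij}=\sum_{i\in I}\alpha_i(Ah)_i\le\|Ah\| .
\]
So $\|WBh\|^2=\sum_{i,j}\xi_{ij}^2/(\alpha_i\beta_j)\le Z\|Ah\|^2$, that is, $\Theta(1)\le Z$.

\paragraph{Step 3: Interpolation.}
Imaginary powers of $W$ and $A$ are unitary. By Hadamard's three-lines theorem, $\log\Theta$ is convex on $[0,1]$. Interpolating between $1/2$ and the two endpoints gives
\[
\Theta(s/2)\le Z^t,\qquad\Theta(1-s/2)\le Z^t .
\]
The first bound yields $\mathcal E(h)\le\|W^{s/2}Bh\|^2\le Z^t\|A^{s/2}h\|^2$.

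For the converse, apply \eqref{eq:kirchhoff} to $z=A^th$. For every $g$,
\begin{align*}
\|A^{s/2}h\|^2=\langle Az,h\rangle=\langle WBz,h\ominus g\rangle
&\le\|W^{1-s/2}Bz\|\,\|W^{s/2}(h\ominus g)\|\\
&\le Z^{t/2}\|A^{s/2}h\|\,\|W^{s/2}(h\ominus g)\| .
\end{align*}
Thus $\mathcal E(h)\ge Z^{-t}\|A^{s/2}h\|^2$. We conclude by \eqref{eq:entrywise} and $L+\log Z\le\Gamma$. Using $\|\varphi\ominus\psi\|_\infty$ in place of $tL$ gives the variant \eqref{eq:actual}. \qed

\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

\paragraph{Step 1: Existence of the exponents.}
By Theorem~\ref{thm:structure} and the Courant--Fischer formula, for $1\le s\le2$,
\begin{equation}\label{eq:eigcompare}
|\log\mu_k(\eps)-s\log\mu_k(s\eps)|\le(s-1)\Gamma .
\end{equation}
Multiplying by $\eps$ shows that $\eps\mapsto\eps\log\mu_k(\eps)$ is $\Gamma$-Lipschitz. It therefore has a limit $-\tilde\lambda_k\le0$ at $0$, and $|\log\mu_k(\eps)+\tilde\lambda_k/\eps|\le\Gamma$. In the same way,
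\begin{equation}\label{eq:gibbs}
e^{-\Gamma}e^{-\Delta/\eps}\le p_\eps\le e^\Gamma e^{-\Delta/\eps}.
\end{equation}
Since $\sum_i\alpha_i(p_\eps)_{ij}=1$, we have $\Delta\ge0$, and each column of $\Delta$ contains a zero.

\paragraph{Step 2: Identification of the exponents.}
Fix $t\ge0$ and let the graph $\{\Delta\le t\}$ on $\Xc\sqcup\Yc$ have $d+1$ components. Each of them meets $\Xc$. So the space $U_t\subset L^2_0$ of functions constant on components has dimension $d$.

The quadratic form $h\mapsto\min_g\sum_{\Delta_{ij}\le t}\alpha_i\beta_j(h_i-g_j)^2$ does not depend on $\eps$ and has kernel $U_t$. If $d\le n-2$, then \eqref{eq:dirichlet} and \eqref{eq:gibbs} give $\mu_{d+1}\ge c\,e^{-t/\eps}$ for some $c>0$. Hence $\tilde\lambda_{d+1}\le t$.

If $d\ge1$, let $t^+>t$ be the least weight of an edge joining two components. We have
\[
(A_\eps h)_i=\sum_{i',j}\alpha_{i'}\beta_j(p_\eps)_{ij}(p_\eps)_{i'j}(h_i-h_{i'}).
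\]
For $h\in U_t$, each nonzero term contains an edge joining two components. Therefore
\begin{equation}\label{eq:quasimode}
\|A_\eps h\|=O(e^{-t^+/\eps})\,\|h\|\qquad\text{for }h\in U_t,
\end{equation}
and $\tilde\lambda_d\ge t^+>t$.

So exactly $d$ of the $\tilde\lambda_k$ exceed $t$. By Kruskal's algorithm, exactly $d$ edges of a minimum spanning tree have weight above $t$. This holds for all $t\ge0$, so $\tilde\lambda_k=\lambda_k$.

If $\lambda_\ell>\lambda_{\ell+1}$, take $t=\lambda_{\ell+1}$, so that $d=\ell$ and $t^+=\lambda_\ell$. For $h\in U_t$, \eqref{eq:quasimode} gives
\[
\|(\Id-\Pi_\ell(\eps))h\|\le\|A_\eps h\|/\mu_{\ell+1}=O\big(e^{-(\lambda_\ell-\lambda_{\ell+1})/\eps}\big)\|h\| .
\]
As $U_t$ and $V_\ell(\eps)$ have the same dimension, this proves (3).

\paragraph{Step 3: Convergence without separation.}
We use two facts about the structure $(\R,+,\cdot,<,\exp)$. Every subset of $\R$ defined by a first-order formula with real parameters is a finite union of points and intervals \citep{wilkie}. Consequently, every definable function on an interval $(0,\delta)$ is monotone near $0$ \citep[Chapter~3]{vdd}, and has a limit at $0$ if it is bounded.

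The matrix $p_\eps$ is the only one of the form $\exp((f\oplus g-\Cc)/\eps)$ that satisfies the marginal constraints. It is therefore a definable function of $\eps$, and so are $A_\eps$ and its ordered eigenvalues. The bounded function $\mu_k(\eps)e^{\lambda_k/\eps}$ thus converges, which completes (1).

The set $\{\eps:\mu_\ell(\eps)=\mu_{\ell+1}(\eps)\}$ is definable, so it contains or avoids some interval $(0,\delta)$. In the second case the entries of $\Pi_\ell(\eps)$ are bounded and definable on that interval, so they converge. This is (2). \qed

\subsection{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}
Let $h_k\in L^2_0$ represent $(f_k-f^*)/\eps$, so that $E_k=\eps F(h_k)$. Put $M=\kappa(1+D)\ge1$.

\begin{proof}[Proof of the global contraction]
Let $h\in L^2_0$ represent $(\tilde f_k-f^*)/\eps$. By \eqref{eq:apriori}, $F(h)\le\osc h\le D$. Set
\[
G=\langle\nabla F(h),h\rangle,\qquad K=\KL(\alpha\|\alpha^h).
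\]
By convexity $G\ge F(h)$. We measure the progress of both half-steps at the point $h$.

\paragraph{Step 1: The SK step gains at least $K$.}
This computation is classical \citep{awr,nutz}. The matrix $\gamma_{ij}=\pi^{h_k}_{ij}\alpha_i/\alpha^{h_k}_i$ has first marginal $\alpha$. Call its second marginal $\tilde\beta$. Then $\pi^h_{ij}=\gamma_{ij}\beta_j/\tilde\beta_j$, and the definition of $F$ gives
\[
F(h_k)-F(h)=\KL(\alpha\|\alpha^{h_k})+\KL(\beta\|\tilde\beta).
\]
Taking marginals decreases relative entropy, so
\[
\KL(\alpha\|\alpha^{h_k})=\KL(\gamma\|\pi^{h_k})\ge\KL(\tilde\beta\|\beta)=\KL(\gamma\|\pi^h)\ge K .
\]
Hence $F(h_k)\ge F(h)+K$.

\paragraph{Step 2: The NR step gains half of what its model predicts.}
We have $h_{k+1}=h+\bar u$, where $\bar u$ minimizes
\[
\mathfrak m(u)=\langle\nabla F(h),u\rangle+\tfrac12\langle u,H_hu\rangle
\]
over $u\in V$ with $\osc u\le1$. Comparing $\bar u$ with $t\bar u$ for $t\uparrow1$ gives $\langle\nabla F(h),\bar u\rangle+\langle\bar u,H_h\bar u\rangle\le0$. By \eqref{eq:sc} and $\int_0^1(1-t)e^t\,dt=e-2\le\frac34$,
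\begin{equation}\label{eq:newton}
F(h_{k+1})-F(h)\le\langle\nabla F(h),\bar u\rangle+\tfrac34\langle\bar u,H_h\bar u\rangle\le\tfrac12\mathfrak m(\bar u)\le0 .
\end{equation}
In particular $E_1\le\eps D$.

\paragraph{Step 3: One of the two gains is large.}
Suppose first that $K\ge G/(20M)$. By Step~1, $F(h_k)\ge\big(1+\frac1{20M}\big)F(h)$. Since $F(h_{k+1})\le F(h)$ and $20M+1\le96M$, the contraction follows.

Suppose now that $K<G/(20M)$. Split $h=v+w$ as in \eqref{eq:kappa}. By \eqref{eq:slope} and \eqref{eq:norms},
\[
\|w\|^2\le MG,\qquad\|w\|_\infty\le M,\qquad\osc v\le2M,\qquad\langle h,H_hh\rangle\le MG .
\]
Let $\delta_i=\sqrt{\alpha^h_i}-\sqrt{\alpha_i}$. The squared Hellinger distance is at most the relative entropy, so $\sum_i\delta_i^2\le K$. Since $\alpha_i^h-\alpha_i=2\sqrt{\alpha_i}\,\delta_i+\delta_i^2$,
\[
\langle\nabla F(h),w\rangle\le2\sqrt{MGK}+MK\le\frac G4+5MK\le\frac G2 .
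\]
Hence $\langle\nabla F(h),v\rangle\ge G/2$. Next, \eqref{eq:derivatives} and $\alpha_i^h\le2\alpha_i+2\delta_i^2$ give
\[
\langle w,H_hw\rangle\le2MG+2M^2K\le2.1\,MG .
\]
By the triangle inequality, $\langle v,H_hv\rangle\le(1+\sqrt{2.1})^2MG\le6MG$. The point $-v/(12M)$ lies in the box, so
\[
\mathfrak m(\bar u)\le-\frac G{24M}+\frac G{48M}=-\frac G{48M}.
\]
By \eqref{eq:newton} and $G\ge F(h)$, we get $F(h_{k+1})\le\big(1-\frac1{96M}\big)F(h)$. Since $F(h)\le F(h_k)$, this proves (1).
\end{proof}

\begin{proof}[Proof of the sharp rate]
Write $\mu=\mu_1$ and $\|u\|_A^2=\langle u,Au\rangle$, so that $\sqrt\mu\,\|u\|\le\|u\|_A\le\|u\|$. Let $P$ be the projector on $V$ that is orthogonal for $\|\cdot\|_A$. Then $\|P\|$ and $\|\Id-P\|$ are at most $\mu^{-1/2}$. Set $T=(\Id-P)(\Id-A)$.

\paragraph{Step 4: The linear iteration.}
This is the two-grid computation of \citet{falgout} in a simple case. The operator $T$ maps $L^2_0$ into $\ker P=A^{-1}V^\perp$. On that space it is self-adjoint and nonnegative for $\|\cdot\|_A$. Its Rayleigh quotient at $A^{-1}z$ is $1-\|z\|^2/\langle z,A^{-1}z\rangle$. By \eqref{eq:thetadual}, the spectral radius of $T$ is $1-\theta$.

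Define the norm $|u|=\|(\Id-P)u\|_A+q^{-1}\|Pu\|_A$. Since $T$ does not increase $\|\cdot\|_A$,
\begin{equation}\label{eq:adapted}
|Tu|\le(1-\theta)\|(\Id-P)u\|_A+\|Pu\|_A\le q|u|,\qquad\|u\|_A\le|u|\le\frac2q\|u\|_A .
\end{equation}

\paragraph{Step 5: The remainder.}
Let $h\in L^2_0$ with $r=\osc h\le1$. By \eqref{eq:sc}, $\|H_{th}-A\|\le2tr$ for $0\le t\le1$. Integrating,
\[
\|\nabla F(h)-Ah\|\le r\|h\|\le r^2/2 .
\]
The function $x=\log(\alpha^h/\alpha)$ satisfies $\|x\|_\infty\le r$ and $\nabla F(h)=e^x-1$, so $\|\nabla F(h)-x\|_\infty\le r^2$. The centered SK image $y$ of $h$ therefore satisfies
\[
\|y-(\Id-A)h\|\le\tfrac32r^2,\qquad\osc y\le r .
\]
Let $v\in V$ be the full Newton step at $y$, defined by $\Pi_V(H_yv+\nabla F(y))=0$. Since $\Pi_VAPy=\Pi_VAy$,
\[
\Pi_VH_y(v+Py)=\Pi_V\big[(H_y-A)Py-(\nabla F(y)-Ay)\big].
\]
The right side has norm at most $\frac32r^2\mu^{-1/2}$, and $H_y\succeq(\mu/e)\Id$. Hence $\|v+Py\|\le\frac92r^2\mu^{-3/2}$. Writing
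\[
y+v-Th=(v+Py)+(\Id-P)\big(y-(\Id-A)h\big),
\]
we obtain
\begin{equation}\label{eq:remainder}
\|v\|\le\frac{5r}{\mu^{3/2}},\qquad\|y+v-Th\|\le\frac{6r^2}{\mu^{3/2}}\le\frac{12\,\|h\|^2}{a\,\mu^{3/2}} .
\end{equation}

Put $\Lambda=24/(q^2a\mu^{5/2})$ and assume $|h|\le1/\Lambda$. Then \eqref{eq:norms} gives $r\le\sqrt{2a}\,\mu^2/24\le1$ and $\osc v\le10/24$. So the box is inactive, and the next iterate is $y+v$. By \eqref{eq:remainder}, the Jacobian at $0$ is $T$. Together with \eqref{eq:adapted}, we get
\begin{equation}\label{eq:local}
|h_k|\le1/\Lambda\quad\Longrightarrow\quad|h_{k+1}|\le q\,|h_k|\,(1+\Lambda|h_k|).
\end{equation}

\paragraph{Step 6: Conclusion.}
Let $\delta=(1-q)/(e\Lambda)$. If $|h_{k_0}|\le\delta$, then \eqref{eq:local} gives by induction
\[
|h_{k_0+j}|\le\delta q^j\prod_{i<j}\big(1+(1-q)q^i\big)\le e\,\delta q^j\le q^j/\Lambda .
\]
By \eqref{eq:norms} and \eqref{eq:adapted}, $\osc{h_{k_0+j}}\le q^j$, which is \eqref{eq:twophase}.

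For $k\ge1$ we have $\osc{h_k}\le D+1$. So \eqref{eq:growth} and part (1) give
\[
\|h_k\|_A^2\le(3+D)\,D\,e^{-(k-1)/(96M)} .
\]
We may thus take $k_0=1+\big\lceil192M\log\frac{2(3+D)}{q\delta}\big\rceil$, which proves (2).

For (3), apply part (1) with $V=\{0\}$. It shows that every SK step contracts $F$ by a fixed factor, and the original NR step never increases $F$. Hence $F(h_k)\to0$, and $h_k\to0$ because $F$ is convex with a unique minimizer in $L^2_0$. Once $|h_k|\le\delta$, the full Newton step lies in the box. It is either zero or, by \eqref{eq:newton}, strictly decreases $F$ and is accepted. From then on the two algorithms coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm}}\label{app:warm}
Write $\eps'=s\eps$, $A'=A_{\eps'}$, $\mu_k'=\mu_k(\eps')$ and $\mu_k=\mu_k(\eps)$.

\paragraph{Step 1: Ratios $s\le2$.}
By Theorem~\ref{thm:structure} and \eqref{eq:eigcompare},
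\[
A_\eps\succeq e^{-(s-1)\Gamma}(\mu'_{\ell+1})^s(\Id-\Pi_V)\succeq e^{-2(s-1)\Gamma}\mu_{\ell+1}(\Id-\Pi_V).
\]
This is the bound on $\theta$.

To bound $\kappa$, we smooth $h$ before projecting it. Let
\[
\tau=\Big\lceil\frac{1+\frac12\log(1/a)}{\mu'_{\ell+1}}\Big\rceil\le\frac b{\mu'_{\ell+1}},\qquad
\bar h=(\Id-A')^\tau h,\qquad v=\Pi_V\bar h,\qquad w=h-v .
\]
In the eigenbasis of $A'$, the map $h\mapsto w$ multiplies the $k$-th coordinate by $1-(1-\mu'_k)^\tau$ if $k\le\ell$, and by $1$ otherwise. Each multiplier is at most $\min(1,\tau\mu'_k)$. As $s\le2$, its square is at most $(\tau\mu'_k)^s$. Hence
\[
\|w\|^2\le\tau^s\langle h,(A')^sh\rangle\le\frac{b^se^{2(s-1)\Gamma}}{\mu_{\ell+1}}\langle h,A_\eps h\rangle .
\]
The operator $\Id-A'$ is Markov, so $\osc{h-\bar h}\le2\osc h$. By \eqref{eq:norms},
\[
\osc{\bar h-v}\le\sqrt{2/a}\;e^{-\tau\mu'_{\ell+1}}\|h\|\le\osc h .
\]
Thus $\osc w\le3\osc h$. Since $b\ge3$, this proves (1).

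\paragraph{Step 2: Ratios $s<2$.}
Let $\sigma=2/s\in(1,2]$, so that $\eps/\sigma=\eps'/2$. Theorem~\ref{thm:structure} compares both $A_\eps^\sigma$ and $(A')^2$ with $A_{\eps'/2}$. Therefore
\[
e^{-2\Gamma}(A')^2\preceq A_\eps^\sigma\preceq e^{2\Gamma}(A')^2 .
\]
It follows that $A_\eps^{-\sigma}\preceq e^{2\Gamma}(A')^{-2}$ and $\mu_{\ell+1}^\sigma\le e^{2\Gamma}(\mu'_{\ell+1})^2$. Let $z\perp V$ be a unit vector, with coordinates $z_k$ in an eigenbasis of $A_\eps$. Then
\begin{equation}\label{eq:moment}
\sum_kz_k^2\Big(\frac{\mu_{\ell+1}}{\mu_k}\Big)^\sigma=\mu_{\ell+1}^\sigma\langle z,A_\eps^{-\sigma}z\rangle\le e^{4\Gamma}.
\end{equation}

By Theorem~\ref{thm:stability}(2), the number $j\le\ell$ of eigenvalues strictly below $\mu_{\ell+1}$ is the same at all small temperatures, and $\Pi_j(\eps)$ converges. Since $\Pi_j(\eps')z=0$,
\[
\sum_{k\le j}z_k^2\le\|\Pi_j(\eps)-\Pi_j(\eps')\|^2 .
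\]
H\"older's inequality and \eqref{eq:moment} now give
\[
\mu_{\ell+1}\langle z,A_\eps^{-1}z\rangle\le1+\sum_{k\le j}z_k^2\frac{\mu_{\ell+1}}{\mu_k}
\le1+e^{4\Gamma}\|\Pi_j(\eps)-\Pi_j(\eps')\|^{2-s}.
\]
The right side tends to $1$. With \eqref{eq:thetadual} and $\theta\le\mu_{\ell+1}$, this proves (2).

\paragraph{Step 3: Ratios $s>2$.}
Let $\eps''=\eps'/2>\eps$. By part (1) and Theorem~\ref{thm:stability}(1),
\begin{equation}\label{eq:half}
\theta_{\eps''}(V)\ge e^{-3\Gamma}e^{-\lambda_{\ell+1}/\eps''}.
\end{equation}
For any temperature $u$ and any $r\in[1,2]$, Theorems~\ref{thm:structure} and~\ref{thm:stability}(1) give
\[
A_u\succeq e^{-(r-1)\Gamma}\mu_1(ru)^{r-1}A_{ru}\succeq e^{-2(r-1)\Gamma}e^{-\lambda_1\left(\frac1u-\frac1{ru}\right)}A_{ru}.
\]
Apply this $N$ times with $r=(s/2)^{1/N}$, starting from $u=\eps$, and let $N\to\infty$. Since $N(r-1)\to\log(s/2)$,
\[
A_\eps\succeq(2/s)^{2\Gamma}e^{-\lambda_1(1-2/s)/\eps}A_{\eps''}.
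\]
The quotient \eqref{eq:theta} is monotone in the operator, so this inequality and \eqref{eq:half} prove (3). \qed

\end{document}
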